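# Non-stationary Online Learning over the Trace Norm Ball with Optimal Dynamic Regret in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace norm ball is the standard example of a domain on which projections are too expensive for online learning. In changing environments, a learner on this domain currently has two options. It can compute a full singular value decomposition in every round and obtain the optimal $O(\sqrt{T(1+P_T)})$ dynamic regret, where $P_T$ is the path-length of the comparators. Or it can use linear optimizations and obtain $O(T^{3/4}(1+P_T)^{1/4})$. We show that the optimal rate does not require the decomposition. For arbitrary convex Lipschitz losses on $m\times n$ matrices, a single algorithm attains $O(\sqrt{T(1+P_T)})$ dynamic regret and $O(\sqrt{\tau\log T})$ regret on every interval of length $\tau$, with $\tilde O(mn)$ amortized operations per round. Up to logarithms, this is the cost of reading a gradient. The algorithm produces singular vectors in batches by fast matrix multiplication, and we prove that methods producing only a few of them per round cannot match its regret. With $q$ linear optimizations per round, the best dimension-free dynamic regret of such methods is $\tilde\Theta(\sqrt{T(1+P_T)}+T^{2/3}(P_T/q)^{1/3})$. Thus one call per round suffices for nearly optimal adaptive regret, whereas optimal dynamic regret requires about $\sqrt T$ calls per round even when $P_T=1$.

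## 1 Introduction

Online matrix completion and multiclass classification are usually posed over the trace norm ball
$$\mathcal K=\{X\in\mathbb R^{m\times n}:\|X\|_*\le1\},\qquad m\ge n.$$
A projection onto $\mathcal K$ needs a full singular value decomposition (SVD). A linear optimization (LO) over $\mathcal K$ needs only a leading pair of singular vectors. This gap was a principal motivation for projection-free online learning (Hazan and Kale, 2012).

We work in online convex optimization. In round $t\in[T]$ the learner plays $X_t\in\mathcal K$, and an adversary then reveals a convex loss $f_t$. For an interval $I=[s,e]$ and comparators $U_s,\dots,U_e\in\mathcal K$, write
$$\mathrm{Reg}_I=\sum_{t\in I}\big(f_t(X_t)-f_t(U_t)\big),\qquad P_I=\sum_{t=s+1}^e\|U_t-U_{t-1}\|_F .$$
Two special cases measure performance under change. The *dynamic regret* $\text{D-Regret}_T$ is the case $I=[T]$, and is bounded in terms of $P_T=P_{[T]}$ (Zinkevich, 2003). The *strongly adaptive regret* $\text{SA-Regret}_T(\tau)$ is the maximum of $\mathrm{Reg}_I$ over intervals of length $\tau$ and constant comparators (Daniely et al., 2015).

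Wang et al. (2023) gave the first LO-based guarantees for these two measures, namely $O(T^{3/4}(1+P_T)^{1/4})$ and $\tilde O(\tau^{3/4})$, using $O(\log T)$ calls per round. Both of their experiments use the trace norm ball, and both show a gain in speed paid for by a larger loss. For a domain known only through its LO oracle, the exponent $3/4$ cannot be improved (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). These lower bounds do not apply to the trace norm ball. They leave open whether speed and tracking ability conflict on the domain for which the methods are mainly used.

In this paper we answer this question for two measures of cost. In arithmetic operations there is no conflict, up to logarithmic factors. In LO calls there is one, and we determine its size.

**Contributions.**

- We attain the minimax dynamic regret $O(\sqrt{T(1+P_T)})$, with no logarithmic loss, together with $O(\sqrt{\tau\log T})$ adaptive regret, in $\tilde O(mn)$ amortized operations per round (Theorem 2). The losses may be nonsmooth and chosen adaptively. Gradients and comparators may have any rank.
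- With $q$ LO calls per round on average, we attain $\tilde O(\sqrt\tau)$ adaptive regret and $\tilde O(\sqrt{T(1+P_T)}+T^{2/3}(P_T/q)^{1/3})$ dynamic regret (Theorem 3).
- We prove a matching lower bound for all methods whose decisions are linear combinations of gradients and $qT$ rank-one matrices (Theorem 4).

## 2 Related work

### 2.1 Dynamic regret

Zinkevich (2003) proved an $O(\sqrt T(1+P_T))$ bound for online gradient descent (OGD). Zhang et al. (2018) obtained the minimax rate $O(\sqrt{T(1+P_T)})$ by aggregating several step sizes, and Zhao et al. (2025) reduced the cost to one projection per round. Wang et al. (2023) aggregate the LO-based method of Garber and Kretzu (2022) instead. They ask whether their $O(\log T)$ calls per round can be reduced to $O(1)$.

### 2.2 Adaptive regret

Hazan and Seshadhri (2007) introduced regret over intervals, and Daniely et al. (2015) introduced its strong form. With projections one can attain $O(\sqrt{\tau\log T})$ (Jun et al., 2017), and one can control both measures at once (Zhang et al., 2020; Cutkosky, 2020). Lu et al. (2023) obtain $\tilde O(\sqrt\tau)$ from membership tests, which on $\mathcal K$ require evaluating the trace norm. A standard conversion turns $\tilde O(\sqrt\tau)$ adaptive regret into $\tilde O(\sqrt T+T^{2/3}P_T^{1/3})$ dynamic regret. Wang, Zhao and Zhou (2026) show that such an adaptive bound does not imply the optimal dynamic rate.

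### 2.3 Efficient learning of matrices

For linear losses on the spectrahedron, randomized low-rank predictions attain $\tilde O(\sqrt T)$ static regret without a full decomposition (Allen-Zhu and Li, 2017; Carmon et al., 2019). Their analyses need the loss to be independent of the current random prediction. This fails for the linearization of a convex loss at that prediction.

Refreshing larger parts of a matrix less often, so that fast multiplication pays for them, is a technique from interior point methods (Cohen et al., 2019; Jiang et al., 2020). Blanchard et al. (2026) update layers of eigenvectors on dyadic time scales in bandit PCA.

**Summary.** Table 1 compares the guarantees. To our knowledge, earlier methods with optimal dynamic regret on $\mathcal K$ need a full decomposition per round for general gradients.

| Method | Average cost per round | Dynamic regret | Adaptive regret |
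|---|---|---|---|
| Zhao et al. (2025) | one full SVD | $O(\sqrt{T(1+P_T)})$ | $O(\sqrt{\tau\log T})$ |
| Lu et al. (2023) | $\tilde O(1)$ membership tests | – | $\tilde O(\sqrt\tau)$ |
| Wang et al. (2023) | $O(\log T)$ LO | $O(T^{3/4}(1+P_T)^{1/4})$ | $\tilde O(\tau^{3/4})$ |
| **Theorem 2** | $\tilde O(mn)$ operations | $O(\sqrt{T(1+P_T)})$ | $O(\sqrt{\tau\log T})$ |
| **Theorems 3 and 4** | $q$ LO | $\tilde\Theta\big(\sqrt{T(1+P_T)}+T^{2/3}(P_T/q)^{1/3}\big)$ | $\tilde O(\sqrt\tau)$ |

*Table 1: Guarantees on the trace norm ball. The first three rows also apply to other domains.*

## 3 Main results

We first describe a base learner, then an ensemble of base learners, and finally the lower bound. All proofs are in the appendices.

### 3.1 Assumptions

**Assumption 1.** The domain is the unit trace norm ball $\mathcal K$, and the horizon $T\ge2$ is known.

**Assumption 2.** Each $f_t$ is convex, and the learner receives a subgradient $G_t$ of $f_t$ at $X_t$ with $\|G_t\|_F\le1$.

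Other radii and Lipschitz constants follow by rescaling. We count real arithmetic operations, comparisons, evaluations of elementary functions and Gaussian samples at unit cost. Decisions are output as dense matrices. Constants in $O(\cdot)$ are absolute. In regret bounds, $\tilde O(\cdot)$ hides only powers of $\log T$.

### 3.2 Lazy thresholding at multiple scales

For a matrix with SVD $B=\sum_i\sigma_iu_iv_i^\top$ and $b\ge0$, singular value thresholding (Cai et al., 2010) is the map
$$S_b(B)=\sum_i(\sigma_i-b)_+\,u_iv_i^\top .$$

**Definition 1.** A thresholding oracle with error $\epsilon$ takes $B$ and $b>0$. It returns a matrix $\mathrm{SVT}(B,b)$, in thin SVD form, with $\|\mathrm{SVT}(B,b)-S_b(B)\|_F\le\epsilon$.

**Lemma 1.** *The oracle has the following two implementations.*

*(a) It can be computed exactly with $1+\operatorname{rank}S_b(B)$ LO calls and $O(mn)$ further operations per call.*

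*(b) It can be computed with error $\epsilon$ and failure probability $\zeta$ in $\tilde O\big(mn(1+\|B\|_F/b)\big)$ operations, with output rank at most $\lceil4\|B\|_F^2/b^2\rceil$. The hidden factor is polylogarithmic in $mn(1+\|B\|_F)/(\epsilon\zeta)$.*

The base learner has two parameters, a step size $\eta$ and a spacing $\gamma$. Both are powers of two, with $\eta\le\gamma\le1$. Define
$$2^L=\gamma/\eta^2,\qquad \kappa=\gamma/\eta,\qquad H=1+L\gamma,$$
and, for the levels $k=0,\dots,L$,
$$a_k=2^{-k}+(L+1-k)\gamma,\qquad p_k=\lceil2^k/(k+1)^2\rceil,\qquad \rho_k=2\eta p_k .$$
The learner keeps a matrix $B$ that accumulates gradients, and a threshold $\lambda\ge0$. It aims to play close to
$$Z=\sum_{k=0}^L2^{-k}Z_k,\qquad Z_k=S_{\lambda+a_k}(B).\tag{1}$$

To see why this form helps, take $\gamma=\eta$, in which case we will show $\|B\|_F=O(1)$. Level $k$ has threshold at least $2^{-k}$, so Lemma 1(b) computes it in $\tilde O(mn2^k)$ operations. Its weight is $2^{-k}$, so a copy that is $2^k$ rounds old causes an error of only $O(\eta)$. Each level therefore costs $\tilde O(mn)$ per round.

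The difficulty is feasibility. A small Frobenius error can be a large trace norm error, so old copies do not determine the threshold at which $Z$ enters $\mathcal K$. We use a one-sided estimate. Let $\operatorname{trim}_\rho(A)=0$ if $\|A\|_F\le\rho$. Otherwise let $\operatorname{trim}_\rho(A)=S_\mu(A)$, where $\mu>0$ solves $\|A-S_\mu(A)\|_F=\rho$. This matrix has the least trace norm among all matrices within distance $\rho$ of $A$. Given stored copies $A_k$ of the $Z_k$, set
$$\nu(\delta)=\sum_{k=0}^L2^{-k}\big\|\operatorname{trim}_{\rho_k}(S_\delta(A_k))\big\|_* .$$
If $\nu(\delta)>1$, then $Z$ would still be infeasible after raising $\lambda$ by $\delta$, and the raise is safe. If $\nu(\delta)\le1$, the trimmed copies give a feasible point near $Z$. As with the infeasible projections of Garber and Kretzu (2022), the analysis follows a point that may lie slightly outside the domain.

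> **Algorithm 1: Multi-scale Lazy Thresholding, $\mathrm{MLT}(\eta,\gamma)$**
>
> Initialize $B=0$, $\lambda=0$, and $A_k=A_k^\circ=Y_k=0$ for all $k$. Store $A_k,A_k^\circ$ as thin SVDs and $B,Y_k$ as dense matrices. For $t=1,2,\dots$:
>
> 1. **Raise.** By bisection, find an integer $i\ge3$ such that $\nu(i\eta^2)\le1$, and either $i=3$ or $\nu((i-1)\eta^2)>1$. With $\delta=i\eta^2$, set $\lambda\leftarrow\lambda+\delta$ and $A_k\leftarrow S_\delta(A_k)$ for all $k$.
> 2. **Rebuild.** For each $k$ with $\|A_k-A_k^\circ\|_F>\rho_k$, set $A_k^\circ\leftarrow A_k$ and $Y_k\leftarrow\operatorname{trim}_{2\rho_k}(A_k)$.
> 3. **Play.** Output $X_t=\sum_k2^{-k}Y_k$. Receive $G_t$ and set $B\leftarrow B-\eta G_t$.
> 4. **Fold.** If $\lambda\ge3$, or if $2^L$ rounds have been played since the last fold (or the start), set $B\leftarrow\mathrm{SVT}(B,\lambda)$ and then $\lambda\leftarrow0$.
> 5. **Refresh.** For each $k$ with $p_k\mid t$, set $A_k\leftarrow\mathrm{SVT}(B,\lambda+a_k)$, $A_k^\circ\leftarrow A_k$ and $Y_k\leftarrow\operatorname{trim}_{2\rho_k}(A_k)$.

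Let $P_I^*$ denote the path-length on $I$ measured in the trace norm.

**Theorem 1.** *Suppose that $\|G_t\|_F\le1$ for all $t$ and that every oracle call has error at most $\eta^2$. Then Algorithm 1 outputs points of $\mathcal K$. For every interval $I$ and all $U_t\in\mathcal K$,*
$$\sum_{t\in I}\langle G_t,X_t-U_t\rangle\le O\left(\eta|I|+\frac{H+\min\{\kappa P_I,\ HP_I^*\}}{\eta}\right).$$

**Remark.** For $\gamma=\eta$ we have $\kappa=1$ and $H\le2$, which is the guarantee of projected OGD up to a constant. In this case (1) roughly squares the singular values above $\lambda$, as a $p$-norm algorithm would (Gentile, 2003). Larger $\gamma$ makes the map closer to an exponential one (Ghai et al., 2020). Obtaining a tracking bound from a bounded dual iterate goes back to Herbster and Warmuth (2001).

### 3.3 Optimal dynamic and adaptive regret in nearly linear time

The best step size depends on the unknown interval and path-length. As in Zhang et al. (2018) and Wang et al. (2023), we run a geometric grid of step sizes. We combine them by the multiplicative rule of Gaillard et al. (2014) and Daniely et al. (2015). A *dyadic interval* is a set $\{(i-1)2^k+1,\dots,i2^k\}\subseteq[T]$.

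> **Algorithm 2: MLT ensemble**
>
> Let $N=1+\lceil\frac12\log_2T\rceil$. For $j\in[N]$, start an expert $\mathrm{MLT}(\eta_j,\gamma_j)$ with $\eta_j=2^{j-N}$.
>
> For every $j$, create a pair $(j,J)$ with prior $\pi=1/(4NT)$ for each dyadic interval $J$, and one further pair $(j,[T])$ with prior $\pi=2^{-j-1}$. Each pair has initial weight $w=\pi$ and rate $\beta=\min\{1/2,\sqrt{\ln(1/\pi)/|J|}\}$. It is active in the rounds of $J$. For $t=1,\dots,T$:
>
> 1. Receive $X_t^j$ from each expert. Play the average $X_t$ of these points over the active pairs, with coefficients proportional to $\beta w$.
> 2. Receive $G_t$ and pass it to every expert.
> 3. For each active pair, set $w\leftarrow w\big(1+\frac\beta2\langle G_t,X_t-X_t^j\rangle\big)$.

**Theorem 2.** *Let $\zeta\in(0,1)$. Run Algorithm 2 with $\gamma_j=\eta_j$ and the oracle of Lemma 1(b). Under Assumptions 1 and 2, the following holds with probability at least $1-\zeta$, even against an adaptive adversary. The total number of operations is $T\cdot mn\cdot\operatorname{polylog}(mnT/\zeta)$, and for all comparator sequences and all intervals $I$,*
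$$\text{D-Regret}_T\le O\big(\sqrt{T(1+P_T)}\big),\qquad \mathrm{Reg}_I\le O\big(\sqrt{|I|(\log T+P_I)}\big).$$
*In particular, $\text{SA-Regret}_T(\tau)\le O(\sqrt{\tau\log T})$.*

**Remark.** The dynamic regret is optimal up to a constant among all algorithms (Appendix B.7). The operation count includes all spectral computations. It uses only the fact that the matrix multiplication exponent is below $5/2$.

### 3.4 The price of linear optimization

Increasing $\gamma$ lowers the rank bounds for the matrices $Z_k$ and increases the path-length coefficient $\kappa$. This yields a guarantee for every LO budget.

**Theorem 3.** *Let $q\ge1$ be an integer. Under Assumptions 1 and 2, a deterministic version of Algorithm 2 uses at most $qT$ LO calls and $\tilde O(qTmn)$ further operations, without fast matrix multiplication. On every interval $I$ of length $\tau$ it guarantees*
$$\mathrm{Reg}_I\le\tilde O\left(\min\left\{\sqrt{\tau(1+P_I)}+\tau^{2/3}(P_I/q)^{1/3},\ \ \sqrt{\tau(1+P_I^*)}\right\}\right).$$

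**Remark.** For $q=1$ we obtain $\tilde O(\sqrt\tau)$ adaptive regret and $\tilde O(\sqrt T+T^{2/3}P_T^{1/3})$ dynamic regret. On this domain, that answers the question of Wang et al. (2023) and improves both of their rates. If the comparators have rank at most $r$, then $P_T^*\le\sqrt{2r}\,P_T$. Hence one call per round is nearly optimal against comparators of bounded rank.

For general comparators the extra term is necessary.

**Definition 2.** A *rank-one method with budget $q$* maintains a linear space $\mathcal V$ of matrices, initially $\{0\}$, and always plays a point of $\mathcal V\cap\mathcal K$. It can enlarge $\mathcal V$ in two ways:

- by a rank-one matrix of its choice, at most $qT$ times in total;
- by the subgradient returned for a past loss at a point of $\mathcal V$, any number of times.

It may randomize, see past losses in full, and use unlimited computation.

Exact and approximate leading singular pairs both give rank-one matrices. The definition therefore covers online Frank–Wolfe, the LO-based methods of Garber and Kretzu (2022) and Wang et al. (2023), all started at the origin, and the method of Theorem 3.

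**Theorem 4.** *Let $q\ge1$ be an integer, $0\le P\le T$, and $n\ge304\,qT^2$. There is a distribution over oblivious losses satisfying Assumption 2 and comparators with $P_T\le P$, under which every rank-one method with budget $q$ has*
$$\mathbb E[\text{D-Regret}_T]\ge\Omega\left(\sqrt{T(1+P)}+T^{2/3}(P/q)^{1/3}\right).$$

**Remark.** For $P\ge1$, a rank-one method needs $q=\Omega(\sqrt{T/P})$ to reach the rate of Theorem 2, and Theorem 3 shows that this budget suffices up to logarithms. Theorem 2 gains its speed by producing many rank-one matrices at once. The case $q=1$ also shows that the standard conversion in Section 2.2 is tight up to logarithms in high dimension.

## 4 Conclusion and future work

On the trace norm ball, optimal dynamic regret is attainable at nearly the cost of reading the gradients. For rank-one methods with one LO call per round, adaptive regret costs only logarithmic factors, while dynamic regret is polynomially worse than optimal.

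Our running times are amortized and stated in exact arithmetic. Theorem 2 relies on asymptotically fast matrix multiplication, and we make no claim about its practical speed. It remains open to obtain the same bound in every individual round, to exploit sparse gradients, and to determine the LO tradeoff in small dimension.

## References

- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- Z. Allen-Zhu and Y. Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. ICML, 2017.
- M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- J.-F. Cai, E. Candès and Z. Shen. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 2010.
- Y. Carmon, J. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
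- M. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.
- D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. J. Symb. Comput., 1990.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- J. Demmel, I. Dumitriu and O. Holtz. Fast linear algebra is stable. Numer. Math., 2007.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. COLT, 2014.
- D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
- C. Gentile. The robustness of the $p$-norm algorithms. Mach. Learn., 2003.
- U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. SIAM Rev., 2011.
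- E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.
- E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. ECCC, 2007.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. JMLR, 2001.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song. A faster interior point method for semidefinite programming. FOCS, 2020.
- K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.
- Z. Lu, N. Brukhim, P. Gradu and E. Hazan. Projection-free adaptive regret with membership oracles. ALT, 2023.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. ICALP, 2025.
- Y. Wang, W. Yang, W. Jiang, S. Lu, B. Wang, H. Tang, Y. Wan and L. Zhang. Non-stationary projection-free online learning with dynamic and adaptive regret guarantees. arXiv:2305.11726, 2023.
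- Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- L. Zhang, S. Lu and T. Yang. Minimizing dynamic regret and adaptive regret simultaneously. AISTATS, 2020.
- P. Zhao, Y.-F. Xie, L. Zhang and Z.-H. Zhou. Efficient methods for non-stationary online learning. JMLR, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. The thresholding oracle

This appendix proves Lemma 1 with standard tools.

**Part (a).** An LO call on $-B$ gives a leading singular pair $(u,v)$, with singular value $\sigma=u^\top Bv$. If $\sigma\le b$, stop. Otherwise record $(\sigma-b,u,v)$, subtract $\sigma uv^\top$ from $B$, and repeat.

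**Part (b).** We use three published results, for $r\le n\le m$.

1. Two $r\times r$ matrices can be multiplied in $O(r^{5/2})$ operations (Coppersmith and Winograd, 1990). Splitting into blocks, a product whose three dimensions are $m,n,r$ in any order costs $O(mn\sqrt r)$.
2. A QR factorization of an $m\times r$ matrix costs $\tilde O(mr^{3/2})$ (Demmel et al., 2007).
3. For a symmetric $r\times r$ matrix $C$ with $\|C\|_{op}\le1$, one can compute $V$ and a diagonal $D$ with $\|C-VDV^\top\|_{op}\le\xi$ and $\|V^\top V-\mathrm{Id}\|_{op}\le\xi$ in $r^{5/2}\operatorname{polylog}(r/\xi)$ operations (Sobczyk, 2025).

These give an approximate SVD, with exactly orthonormal factors, of any $r\times r$ matrix $R$ with $\|R\|_F\le1$. Apply the third result to $R^\top R$ and orthonormalize $V$ by QR. The columns of $RV$ then have pairwise inner products of size at most $\xi'=\operatorname{poly}(r)\xi$. Discard the columns of norm at most $\xi'^{1/4}$. After normalization, the others have pairwise inner products of size at most $\xi'^{1/2}$, and we orthonormalize them by QR. The resulting SVD is within $\operatorname{poly}(r)\xi^{1/4}$ of $R$. So any accuracy is available at polylogarithmic cost.

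Now we use subspace iteration (see Halko et al., 2011). If $\|B\|_F\le b$, return $0$. Otherwise let $r=\min\{n,\lceil4\|B\|_F^2/b^2\rceil\}$. If $r=n$, take $Q=\mathrm{Id}$. If $r<n$, then $\sigma_{r+1}(B)\le b/2$. In that case draw a Gaussian $\Omega\in\mathbb R^{n\times r}$, and let $Q\in\mathbb R^{n\times r}$ be the orthonormal QR factor of $(B^\top B)^\ell\Omega$.

Write $\Omega$ in the basis of right singular vectors, with top block $\Omega_1\in\mathbb R^{r\times r}$ and bottom block $\Omega_2$. With probability $1-\zeta$ we have $\|\Omega_2\Omega_1^{-1}\|_{op}\le\operatorname{poly}(n/\zeta)$. Indeed, Markov's inequality bounds $\|\Omega_2\|_F$, and the norm of each row of $\Omega_1^{-1}$ is distributed as $1/|g|$ for a standard Gaussian $g$.

If $\sigma_i>b$, the vector $\sigma_i^{-2\ell}(B^\top B)^\ell\Omega\,\Omega_1^{-1}e_i$ lies in the range of $Q$ and is within $4^{-\ell}\|\Omega_2\Omega_1^{-1}\|_{op}$ of $v_i$. Let $\Pi$ project onto the span of these $v_i$, and let $\Pi_Q=QQ^\top$. A logarithmic $\ell$ gives
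$$\|(\mathrm{Id}-\Pi_Q)\Pi\|_F\le\epsilon/(6\|B\|_F).$$

Put $\Pi'=\Pi+(\mathrm{Id}-\Pi)\Pi_Q(\mathrm{Id}-\Pi)$. With respect to $\Pi$, the matrix $\Pi_Q-\Pi'$ has three nonzero blocks, each of Frobenius norm at most $\|(\mathrm{Id}-\Pi_Q)\Pi\|_F$. Hence $\|B\Pi_Q-B\Pi'\|_F\le\epsilon/2$.

Moreover, $B\Pi'$ is the sum of $B\Pi$ and a matrix of operator norm at most $b$ whose row and column spaces are orthogonal to those of $B\Pi$. Therefore $S_b(B\Pi')=S_b(B)$.

Finally, factor $BQ=Q'R$ by QR, so that $B\Pi_Q=Q'RQ^\top$. After rescaling, compute an SVD of $R$ with error $\epsilon/2$, and threshold it at $b$. Since $S_b$ is nonexpansive, the total error is at most $\epsilon$. The cost is $\tilde O(mn\sqrt r)$. ∎

## Appendix B. Theoretical analysis

We use the following facts.

**(F1)** $S_b$ is the proximal map of $b\|\cdot\|_*$, so it is nonexpansive in the Frobenius norm. Also $S_b\circ S_{b'}=S_{b+b'}$ and $\|B-S_b(B)\|_{op}\le b$.

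**(F2)** The function $\frac12\|S_b(B)\|_F^2$ is half the squared distance from $B$ to the operator norm ball of radius $b$. Its gradient in $B$ is $S_b(B)$, and its derivative in $b$ is $-\|S_b(B)\|_*$.

**(F3)** If $\|A'-A\|_F\le\rho$, then $\|\operatorname{trim}_\rho(A)\|_*\le\|A'\|_*$. In the nontrivial case, the proximal property gives $\mu\|S_\mu(A)\|_*+\rho^2/2\le\mu\|A'\|_*+\|A'-A\|_F^2/2$.

**(F4)** $\sum_{i\le r}\sigma_i(A)\le\|A'\|_*+\sqrt r\,\|A-A'\|_F$, by the triangle inequality for the Ky Fan norm.

Throughout, $Z$ and $Z_k$ are given by (1) for the current values of $B$ and $\lambda$. By (F1), $Z$ is a $2$-Lipschitz function of $B$. Note that $2^{-L}\le\gamma$.

### B.1 Proof of Theorem 1

Call a state *settled* if it is the initial state, or if it occurs between the output of some $X_t$ and the next raise. We need two lemmas, proved below.

**Lemma 2.** *At the start of each round, $\|A_k-Z_k\|_F\le\rho_k$ for all $k$. When $X_t$ is output, $X_t\in\mathcal K$ and $\|X_t-Z\|_F\le30\eta$. In every settled state, $Z$ is within Frobenius distance $34\eta$ of $\mathcal K$.*

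**Lemma 3.** *At all times, $\|B\|_F=O(\kappa)$. In every settled state, $\operatorname{rank}Z_k=O(2^k/\gamma)$. At the start of each round, $\|B\|_{op}=O(H)$ and $\sum_k2^{-k}\|Z_k\|_F^2=O(H)$.*

For $U\in\mathcal K$, define the potential
$$\Phi(U)=\lambda+\frac12\sum_{k=0}^L2^{-k}\|Z_k\|_F^2-\langle B,U\rangle .$$
By (F1) and (F2), replacing $B$ by $B+E$ increases $\Phi(U)$ by at most
$$\langle Z-U,E\rangle+\|E\|_F^2.\tag{2}$$
Three steps of a round change the potential.

*Raise.* Let $g(x)=\sum_k2^{-k}\|S_x(Z_k)\|_*$, evaluated at the start of the round. By (F2), the change is $\int_0^\delta(1-g(x))\,dx$. If $\delta=3\eta^2$, this is at most $3\eta^2$.

Otherwise $\nu(\delta-\eta^2)>1$. Lemma 2 and (F1) give $\|S_x(A_k)-S_x(Z_k)\|_F\le\rho_k$, so $g\ge\nu$ by (F3). Since $g$ is nonincreasing, the integrand is negative on $[0,\delta-\eta^2]$. The change is then at most $\eta^2$.

*Gradient step.* By (2) and Lemma 2, the change is at most
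$$-\eta\langle G_t,Z-U\rangle+\eta^2\le-\eta\langle G_t,X_t-U\rangle+31\eta^2 .$$

*Fold.* An exact fold leaves every $Z_k$ unchanged, by (F1). It changes the potential by $-\lambda+\langle B-S_\lambda(B),U\rangle\le0$. Lemma 2 gives $\|Z\|_F\le35$, so by (2) the oracle error adds at most $37\eta^2$.

Let $\Phi_t$ and $B_t$ denote the values at the start of round $t$. We have shown
$$\eta\langle G_t,X_t-U_t\rangle\le\Phi_t(U_t)-\Phi_{t+1}(U_t)+71\eta^2 .$$
Summing over $I=[s,e]$ gives
$$\eta\sum_{t\in I}\langle G_t,X_t-U_t\rangle\le\Phi_s(U_s)-\Phi_{e+1}(U_e)+\sum_{t=s+1}^e\langle B_t,U_{t-1}-U_t\rangle+71\eta^2|I| .$$
At the start of a round $\lambda<3$, so Lemma 3 gives $|\Phi_t(U)|=O(H)$. The sum on the right is $O(\kappa P_I)$ by the Frobenius bound on $B_t$. It is also $O(HP_I^*)$ by the operator norm bound. Dividing by $\eta$ completes the proof. ∎

### B.2 Proof of Lemma 2

Initially, and after each refresh of level $k$, we have $\|A_k-Z_k\|_F\le\eta^2$. A raise applies the same nonexpansive map $S_\delta$ to both matrices. A gradient step moves $Z_k$ by at most $\eta$, and a fold moves it by at most $\eta^2$. At the start of a round, at most $p_k-1$ rounds have passed since the last refresh or the start. So the distance is at most $\eta^2+2\eta(p_k-1)\le\rho_k$.

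After Step 2 we have $Y_k=\operatorname{trim}_{2\rho_k}(A_k^\circ)$ and $\|A_k-A_k^\circ\|_F\le\rho_k$. Hence $\operatorname{trim}_{\rho_k}(A_k)$ is within $2\rho_k$ of $A_k^\circ$. By (F3) and the choice of $\delta$,
$$\|X_t\|_*\le\sum_k2^{-k}\|Y_k\|_*\le\sum_k2^{-k}\|\operatorname{trim}_{\rho_k}(A_k)\|_*\le1 .$$
The triangle inequality through $A_k^\circ$ and $A_k$ gives $\|Y_k-Z_k\|_F\le4\rho_k$. Therefore
$$\|X_t-Z\|_F\le8\eta\sum_k2^{-k}p_k\le8\eta\,(2+\pi^2/6)\le30\eta .$$
The rest of the round moves $Z$ by at most $2(\eta+\eta^2)\le4\eta$. ∎

### B.3 Proof of Lemma 3

Fix a settled state, and let $\theta_i=\sigma_i(B)-\lambda$. The singular values of $Z$ are
$$z_i=\sum_k2^{-k}(\theta_i-a_k)_+ .$$
Let $\Lambda=\{i:\theta_i>a_L+\gamma\}$ and $\Sigma=\sum_{i\in\Lambda}z_i$. Each $i\in\Lambda$ has $z_i\ge2^{-L}\gamma=\eta^2$, so $\eta\sqrt{|\Lambda|}\le\sqrt\Sigma$. Lemma 2 and (F4) give $\Sigma\le1+34\sqrt\Sigma$, and hence
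$$\Sigma\le35^2.\tag{3}$$

For $k<L$ we have $a_k-a_{k+1}=2^{-k-1}+\gamma$. Thus $\theta_i>a_k$ implies $i\in\Lambda$, and the term of level $k+1$ gives
$$z_i\ge\max\{4^{-k-1},\,2^{-k-1}\gamma\}.\tag{4}$$
Inequality (4) also holds for $k=L$ and $i\in\Lambda$, because $z_i\ge2^{-L}\gamma\ge4^{-L}$.

**Frobenius norm.** For $i\in\Lambda$, let $k$ be the least index with $\theta_i>a_k$. If $k\ge1$ then $\theta_i\le a_{k-1}$, and if $k=0$ then $\theta_i\le a_0+z_i$. In both cases
$$\theta_i\le2^{1-k}+(L-k+2)\gamma+z_i .$$
We bound the three terms.

- By (4), $2^{1-k}\le4\sqrt{z_i}$.
- By (4), $2^{L-k-1}\le z_i/\eta^2$. Since $j+2\le3\cdot2^{(j-1)/2}$ for integers $j\ge0$, the second term is at most $3\kappa\sqrt{z_i}$.
- By (3), $z_i\le35\sqrt{z_i}$.

So $\theta_i\le42\kappa\sqrt{z_i}$. Since $a_L+\gamma\le3\gamma$, every settled state satisfies
$$\|S_{\lambda+3\gamma}(B)\|_F^2\le\sum_{i\in\Lambda}\theta_i^2=O(\kappa^2).\tag{5}$$

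Let $B'$ be the matrix just after a fold, or the initial zero matrix. Applying (5) just before that fold gives $\|S_{3\gamma}(B')\|_F=O(\kappa)$. Until the next fold, $\|B-B'\|_F\le\eta2^L=\kappa$.

At that next fold we have $\lambda\ge3\gamma$, because either $\lambda\ge3$ or $2^L$ raises of at least $3\eta^2$ have occurred. Its output therefore has Frobenius norm at most
$$\|S_{3\gamma}(B)\|_F+\eta^2\le\|S_{3\gamma}(B')\|_F+\kappa+\eta^2=O(\kappa).$$
The constant comes from (5) and does not grow from one fold to the next. Since $B$ moves by at most $\kappa$ between folds, $\|B\|_F=O(\kappa)$ at all times.

**Ranks.** For $k<L$, (3) and (4) give $\operatorname{rank}Z_k\le35^2\cdot2^{k+1}/\gamma$. For $k=L$ the threshold is at least $\gamma$, so $\operatorname{rank}Z_L\le\|B\|_F^2/\gamma^2=O(\eta^{-2})=O(2^L/\gamma)$.

**Remaining bounds.** At the start of a round the state is settled and $\lambda<3$. Hence $\sigma_1(B)\le\lambda+a_0+z_1=O(H)$. Indices outside $\Lambda$ contribute only to level $L$, so
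$$\sum_k2^{-k}\|Z_k\|_F^2\le\sum_{i\in\Lambda}\theta_iz_i+2^{-L}\|B\|_F^2=O(H)+O(\gamma)=O(H).\qquad∎$$

### B.4 Proof of Theorem 2

We need a bound for the meta algorithm and a bound on the work done in Step 2.

**Lemma 4.** *In Algorithm 2, every pair $(j,J)$ with prior $\pi$ satisfies*
$$\sum_{t\in J}\langle G_t,X_t-X_t^j\rangle\le4\sqrt{|J|\ln(1/\pi)} .$$
*For every $j$ and every interval $I$, the same sum over $I$ is at most $O(\sqrt{|I|\log T})$.*

**Lemma 5.** *Under the hypotheses of Theorem 1, suppose every refresh of level $k$ returns a matrix of rank at most $R_k$. Let $r_1,r_2,\dots$ be the ranks of $A_k$ at its rebuilds during the first $t$ rounds. Then $\sum_i\sqrt{r_i}\le3\sqrt{R_k}\,t/p_k$.*

The experts make $O(T\log^2T)$ oracle calls. Give each call of expert $j$ the error $\eta_j^2$, and divide the failure probability $\zeta$ equally among all calls. Each call draws fresh randomness after its input is fixed. So all calls succeed with probability at least $1-\zeta$, against any adaptive adversary. We work on this event.

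**Regret.** The decision $X_t$ is feasible, as a convex combination of feasible points. Here $\kappa=1$ and $H=1+\eta\log_2(1/\eta)\le2$. By convexity and Theorem 1, for every $j$,
$$\mathrm{Reg}_I\le\sum_{t\in I}\langle G_t,X_t-X_t^j\rangle+O\left(\eta_j|I|+\frac{1+P_I}{\eta_j}\right).$$
The value $\eta^*=\sqrt{(1+P_I)/|I|}$ lies in $[T^{-1/2},2]$, so some $j$ has $\eta_j\le\eta^*\le2\eta_j$. This choice and Lemma 4 give the interval bound.

For $I=[T]$, the same index satisfies $2^{j-1}\le2\sqrt{1+P_T}$. The additional pair $(j,[T])$ bounds the first sum by $O(\sqrt{Tj})=O(\sqrt{T(1+P_T)})$. This gives the dynamic bound.

**Running time.** Fix an expert. By Lemma 3, $\|B\|_F=O(1)$.

- *Refreshes.* Level $k$ has threshold at least $2^{-k}$. By Lemma 1(b), a refresh returns rank at most $R_k=O(4^k)$ and costs $\tilde O(mn2^k)$, including the formation of $Y_k$. There are at most $T/p_k\le T(k+1)^22^{-k}$ refreshes.
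- *Rebuilds.* A rebuild at rank $r$ costs $O(mn(1+\sqrt r))$, and each level has at most one per round. By Lemma 5, the total for level $k$ is $O(Tmn(k+1)^2)$.
- *Folds.* A fold with $\lambda\ge3$ costs $\tilde O(mn)$. Any other fold has $\lambda\ge3\eta$ and costs $\tilde O(mn/\eta)$. It comes $2^L=1/\eta$ rounds after the previous fold or the start.
- *Other work.* Evaluating $\nu$, applying $S_\delta$ and testing the condition in Step 2 involve only the stored singular values, and cost $O((L+1)n)$. Since $\nu(\delta)=0$ once $\delta\ge\max_k\|A_k\|_{op}$, and this maximum is $O(\kappa)$, the bisection takes $O(\log T)$ evaluations. Step 3 costs $O((L+1)mn)$.

There are $O(\log T)$ experts, each with $O(\log T)$ levels. The meta algorithm has $O(\log^2T)$ active pairs per round. The total is $\tilde O(Tmn)$. ∎

### B.5 Proofs of Lemmas 4 and 5

**Lemma 4.** There are fewer than $2T$ dyadic intervals, so the priors sum to at most $1$. By the definition of $X_t$, each update preserves the total weight of all pairs. Weights remain positive, so each is at most $1$.

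Put $y_t=\frac12\langle G_t,X_t-X_t^j\rangle\in[-1,1]$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$0\ge\ln\pi+\beta\sum_{t\in J}y_t-\beta^2|J| .$$
If $\beta<1/2$, this gives $\sum_{t\in J}y_t\le2\sqrt{|J|\ln(1/\pi)}$. If $\beta=1/2$, then $|J|\le4\ln(1/\pi)$, and the same bound follows from $y_t\le1$.

Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to $O(\sqrt{|I|})$, which proves the second claim. ∎

**Lemma 5.** At a rebuild of rank $r$, we have $A_k=S_\Delta(A_k^\circ)$, where $\Delta>0$ is the total raise since $A_k^\circ$ was set. Let $x_i=\min\{\sigma_i(A_k^\circ),\Delta\}$. During this period the trace norm of $A_k$ has fallen by $\|x\|_1$.

We have $\|x\|_1\ge r\Delta$. The rebuild condition gives $\|x\|_1\ge\|x\|_2^2/\Delta>\rho_k^2/\Delta$. Multiplying the two bounds yields $\|x\|_1\ge\rho_k\sqrt r$. Different rebuilds correspond to disjoint periods.

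The trace norm of $A_k$ starts at zero and can increase only at a refresh. By the estimates in B.2, a refresh moves $A_k$ by at most $\rho_k+2\eta+\eta^2\le3\rho_k$. By (F4), it increases the trace norm by at most $3\rho_k\sqrt{R_k}$. There are at most $t/p_k$ refreshes, and the total decrease cannot exceed the total increase. ∎

### B.6 Proof of Theorem 3

Use the exact oracle of Lemma 1(a), and take $\gamma_j=\max\{\eta_j,2^{-\lfloor\log_2q\rfloor}\}$. Every expert then has $1/\gamma\le q$, $\kappa\le1+2/(q\eta)$, and $L,H=O(\log T)$.

**Regret.** By Theorem 1 and Lemma 4, for every $j$,
$$\mathrm{Reg}_I\le\tilde O\left(\sqrt\tau+\eta_j\tau+\min\left\{\frac{1+P_I}{\eta_j}+\frac{P_I}{q\eta_j^2},\ \frac{1+P_I^*}{\eta_j}\right\}\right).$$
For the first bound, choose $\eta_j$ within a factor of two of $\max\{\sqrt{(1+P_I)/\tau},\,(P_I/(q\tau))^{1/3}\}$. For the second, choose it within a factor of two of $\sqrt{(1+P_I^*)/\tau}$. Both targets lie in $[T^{-1/2},2]$.

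**Number of calls.** Consider the first $t$ rounds of one expert. By Lemma 3 we may take $R_k=O(2^k/\gamma)$. The refreshes therefore use at most $\sum_k(R_k+1)t/p_k=O((L+1)^3t/\gamma)$ calls.

A fold with output rank $r$ lowers $\|B\|_F^2$ by at least $r\lambda^2\ge9r\gamma^2$. A gradient step raises it by at most $2\eta\|B\|_F+\eta^2=O(\gamma)$. So the output ranks of the folds sum to $O(t/\gamma)$, and the folds use $O(t/\gamma)$ calls.

Over all experts, the number of calls is at most $Cqt\log^4T$ for an absolute constant $C$. By Lemma 5, the ranks at the rebuilds of level $k$ sum to at most $3R_kt/p_k$. Hence the other work is $\tilde O(qtmn)$ with ordinary matrix multiplication.

**Meeting the budget.** Let $b=\lceil C\log^4T\rceil$. Hold each decision for a block of $b$ rounds, and pass the average gradient of each completed block to the algorithm. There are at most $T/b$ updates, so at most $qT$ calls are made.

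An interval contains at most two incomplete blocks, which contribute at most $4b$ to the regret. In each complete block, replace all comparators by the first one. This changes the linearized regret by at most $bP_I\le b\sqrt{2\tau P_I}$ in total, and increases neither path-length. What remains is $b$ times the linearized regret of the unblocked algorithm on at most $\tau$ rounds. Since $P_I\le P_I^*$, both bounds change only by a polylogarithmic factor. ∎

### B.7 Proof of Theorem 4

It suffices to prove each of the two terms separately.

**The first term.** This is the argument of Zhang et al. (2018), and it applies to every algorithm in every dimension. Let $f_t(X)=\varepsilon_tX_{11}$ with independent uniform signs $\varepsilon_t$. The learner's expected loss is zero.

Split $[T]$ into $W=1+\lfloor P/2\rfloor\le T$ segments, each of length at least $T/(2W)$. On each segment use the better of $\pm e_1e_1^\top$ as the comparator. The path-length is at most $P$. By Khintchine's inequality, the expected regret is at least $\frac12\sqrt{TW}=\Omega(\sqrt{T(1+P)})$.

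**The second term.** We impose the rank barrier for Frank–Wolfe methods (Jaggi, 2013) anew in many phases. Aggarwal (2026) also uses phases, on a specially constructed body. Our targets have two distinct singular values, which prevents the learner from copying the comparator out of a gradient.

Assume $P>0$. Let $x=(12qT/P)^{2/3}$ and $h=\lceil x\rceil\le2x$. The desired bound is $\Omega(T/\sqrt x)$. If $h>T$, then $T/\sqrt x\le\sqrt T$. If $h<8q$, then $T/\sqrt x=xP/(12q)\le P\le\sqrt{TP}$. In both cases the first term already suffices, so assume $8q\le h\le T$.

*Construction.* Fix $152qT$ disjoint diagonal blocks of size $2h\times2h$. They fit because $n\ge304qT^2$. Use $W=\lceil8qT/h\rceil\le T$ phases of length $\lfloor T/W\rfloor\ge T/(2W)$. Any remaining rounds have zero loss and keep the last comparator.

In each phase, choose a block independently and uniformly. On that block place
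$$M=\frac1h\begin{pmatrix}2\,\mathrm{Id}_h&0\\0&\mathrm{Id}_h\end{pmatrix},\qquad U=\frac1h\begin{pmatrix}\mathrm{Id}_h&0\\0&0\end{pmatrix},$$
with zeros elsewhere. Throughout the phase the loss is $f(X)=\|X-M\|_F$ and the comparator is $U$. The returned subgradient is $(X-M)/\|X-M\|_F$, or $0$ at $X=M$. The path-length is at most
$$(W-1)\sqrt{2/h}\le8\sqrt2\,qT/h^{3/2}\le P .$$

For $X\in\mathcal K$ we have $\langle M-U,X-U\rangle\le(\|X\|_*-1)/h\le0$. Hence
$$f(X)^2\ge\|X-U\|_F^2+f(U)^2,\qquad f(U)^2=2/h.\tag{6}$$
In particular, every round has nonnegative regret.

*Good phases.* Fix a phase. Call a rank-one matrix *old* if it was added before the first loss of this phase was revealed. Call it *new* if it was added after that, but before the first loss of the next phase was revealed.

Let $E$ be the sum of the column spaces of all old matrices and all earlier targets $M$. Then $E$ is independent of the current block, and
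$$\dim E\le qT+2hW\le19qT .$$
Let $\Pi_E$ project onto $E$, and let the columns of $V$ be the $2h$ coordinate vectors of the current block. The blocks are orthogonal, so $\mathbb E\|\Pi_EV\|_F^2\le19qT/(152qT)=1/8$.

Call the phase *good* if $\|\Pi_EV\|_F^2\le1/2$ and it has at most $h/2$ new matrices. The first condition fails with probability at most $1/4$. The second fails in at most $2qT/h\le W/4$ phases. So the expected number of good phases is at least $W/2$.

*Regret in a good phase.* Every returned subgradient lies in the span of its query point and one target. Therefore each decision in the phase has the form
$$X=X_{\rm old}+\alpha M+R,$$
where the columns of $X_{\rm old}$ lie in $E$, $\alpha\in\mathbb R$, and $\operatorname{rank}R\le h/2$. With $\Pi^\perp=\mathrm{Id}-\Pi_E$,
$$\Pi^\perp(X-U)=\Pi^\perp(\alpha M-U)+\Pi^\perp R .$$

The matrix $\alpha M-U$ has $h$ singular values equal to $|2\alpha-1|/h$ and $h$ equal to $|\alpha|/h$. One of these two numbers is at least $1/(3h)$. Its columns lie in the range of $V$, on which $\|\Pi^\perp v\|^2\ge\|v\|^2/2$. Thus $\Pi^\perp(\alpha M-U)$ has at least $h$ singular values of size at least $1/(3\sqrt2\,h)$. By the Eckart–Young theorem,
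$$\|X-U\|_F^2\ge\frac h2\cdot\frac1{18h^2}=\frac1{36h}.$$

By (6), each round of a good phase has regret at least $\big(\sqrt{2+1/36}-\sqrt2\big)/\sqrt h\ge1/(110\sqrt h)$. Consequently
$$\mathbb E[\text{D-Regret}_T]\ge\frac W2\cdot\frac T{2W}\cdot\frac1{110\sqrt h}=\Omega\big(T^{2/3}(P/q)^{1/3}\big).\qquad∎$$
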